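# Tight Bounds for Multi-Round Election Manipulation in Social Networks with Single-Peaked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the election model of Auletta, Carbone and Ferraioli, a manipulator repeatedly starts cascades in a social network, and every voter who is reached moves a fixed step towards a target candidate. Under plurality this can backfire, because partly persuaded voters may strengthen a rival. Campaigns with several rounds have so far been studied only experimentally in this model.

We determine how much extra time an efficient manipulator needs. Suppose that there are $n$ voters, and that each supports the target after $K$ exposures, for a fixed $K\ge2$. Define $\gamma_K>1$ by $\prod_{k=1}^{K-1}(1-\frac1{k\gamma_K})=\frac12$. We give a randomized polynomial-time campaign whose expected plurality margin is at least that of the best adaptive $T$-round campaign minus $\varepsilon n$. It has the same budget per round and lasts $O_K(\varepsilon^{-\gamma_K}\log\frac1\varepsilon)\cdot T$ rounds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is optimal in the worst case, up to constants depending on $K$, already for three candidates. Under the same assumption, the optimal factor for two candidates is $\Theta_K(\varepsilon^{-(1-1/K)})$. For a manipulator who knows the network but not the voters' opinions, the optimal factor in general elections is $\Theta_K(\varepsilon^{-\gamma_K-1})$, unconditionally.

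## 1 Introduction

A political campaign on a social network seldom consists of one message. The same users are reached many times, and small changes of opinion accumulate until some of them change their vote. To assess the threat posed by such campaigns, one needs to know what an efficient manipulator can achieve by persisting.

Wilder and Vorobeychik [17] began the algorithmic study of election manipulation through social influence. Their manipulator selects a few seeds and starts one cascade. They approximate the best expected increase in the margin of victory within a constant factor, and show that the probability of victory is inapproximable. Corò et al. [5] study scoring rules under threshold diffusion. Castiglioni et al. [4] show that the margin also becomes inapproximable when some voters are too reluctant to be won over.

Single-peaked preferences remove many other computational barriers to manipulation [6]. Auletta, Carbone and Ferraioli [2] asked whether they also remove those arising in social networks. They place voters and candidates on a line, and let every influenced voter move by $\delta$ towards the target. They point out a spoiler effect: a voter may leave a distant candidate only to stop at an intermediate one. Their constant approximation guarantee concerns a single round. It assumes that voters perceive the candidates exactly, and that no rival gains much more than the target does. They also introduce multi-round campaigns, and observe in experiments that these are effective even under noisy perceptions.

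This leaves open whether an efficient manipulator can compete with the best multi-round campaign. There are three difficulties. A voter may need several exposures, so the objective is not submodular. Exposures can help a rival, so it is not monotone. Finally, the best campaign may react to the outcome of each cascade.

**Our contribution.** We allow the manipulator more rounds than the optimum, with the same budget in each round. An algorithm has *slowdown* $s$ if, within $sT$ rounds, it attains the expected margin of the best adaptive $T$-round campaign up to an additive $\varepsilon n$. Its total number of seeds may thus also be $s$ times larger.

Let $K\ge2$ be a number of exposures after which every voter supports the target. Any $K\ge 2/\delta$ will do. Let $\gamma_K$ be defined as in the abstract, so that
$$\gamma_2=2,\qquad \gamma_3=\tfrac{3+\sqrt5}{2},\qquad \gamma_K=\log_2K+O(1).$$
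For plurality we determine the optimal worst-case slowdown as $\varepsilon\to0$, up to factors depending only on $K$.

| Candidates | Manipulator knows | Optimal slowdown | Lower bound assumes |
|---|---|---|---|
| any number | network and opinions | $\Theta_K(\varepsilon^{-\gamma_K}\log\frac1\varepsilon)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| any number | network only | $\Theta_K(\varepsilon^{-\gamma_K-1})$ | nothing |
| two | network and opinions | $\Theta_K(\varepsilon^{-(1-1/K)})$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

The upper bounds (Theorem 1) do not depend on the network, the budget or $T$, and they need no assumption on the gains of rivals. The second covers every form of perception noise, because the algorithm never looks at the voters. The lower bounds (Theorems 3 and 4) use exactly single-peaked electorates with at most three candidates.

The main idea is to give the campaign a random, heavy-tailed duration. With tail exponent $1/\gamma_K$, every voter is at least as likely to end fully persuaded as partly persuaded, whatever the rate at which she is reached. The same calculation, with the power law placed on the voters' rates, produces an electorate on which no shorter campaign works.

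Two further results complete the picture. Suppose that some $T$-round campaign wins by $\varepsilon n$ votes with probability $\pi$. Then a manipulator who knows only the network, and is told whether the target currently leads, can win with probability at least $\pi-\beta$ within $(2/\varepsilon)^{O(\log K/\beta)}\,T$ rounds (Theorem 2). For Borda, in contrast, even slowdown $n^{1-\eta}$ is insufficient at some constant accuracy, for every $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

**Other Related Works.** Sun et al. [16] study multi-round influence maximization when one exposure suffices, so that the objective is submodular. Our seed selection is a variant of their round-by-round greedy algorithm. Shan et al. [14] model repeated exposure by thresholds on activation probabilities and prove strong inapproximability results. Becker et al. [3] consider users who must be reached by several different campaigns. These works do not involve transfers of votes between rivals. Such transfers do appear in the single-round reductions of [4].

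Comparing an algorithm with an optimum that has fewer resources follows Kalyanasundaram and Pruhs [11]. The products $\prod_k(1-\alpha/k)$ in our analysis are the tails of Sibuya's distribution [15], whose connection with heavy-tailed Poisson mixtures is classical.

## 2 The Model

We use the model of [2]. There is a set $V$ of $n$ voters and a set of candidates, including the target $c^*$. Candidate $c$ has a position $x_c\in[-1,1]$. Voter $v$ has a position $x_v\in[-1,1]$ and a fixed *view* $x^v_c\in[-1,1]$ of each candidate. Views are *exact* if $x_c^v=x_c$ for all $v$ and $c$. Otherwise they may be arbitrary. A voter votes for the candidate who is closest in her view. Ties are broken by a fixed order with $c^*$ first.

The margin of victory $MoV\in[-n,n]$ is the number of votes of $c^*$ minus that of her strongest opponent. We write $\Delta MoV$ for its final value minus its initial value. The set of voters who initially do not vote for $c^*$ is $U_0$.

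The voters are the nodes of a directed network with edge probabilities. In one *round*, the manipulator chooses a set $S$ of at most $B$ seeds. Every edge is then live with its probability, independently of other edges and of earlier rounds. The voters reachable from $S$ along live edges, including $S$ itself, are *exposed*. An exposed voter $v$ moves by $\min\{\delta,|x^v_{c^*}-x_v|\}$ towards $x^v_{c^*}$. We denote by $p_v(S)$ the probability that $v$ is exposed.

A move reduces the distance to $c^*$ at least as much as the distance to any other candidate. Hence $c^*$ never loses a vote. The electorate has *resistance* $K$ if every voter votes for $c^*$ after $K$ exposures. This holds for every $K\ge2/\delta$. We assume $K\ge 2$ throughout.

A *$T$-round campaign* runs at most $T$ rounds. It may choose its seeds and its stopping time adaptively, with full knowledge of positions, views and past cascades. Let $OPT_T$ be the largest value of $\mathbb E[\Delta MoV]$ over such campaigns.

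An algorithm has *slowdown $s$ at accuracy $\varepsilon$* if, for every instance of resistance $K$ and every $T$, it runs at most $sT$ rounds and achieves
$$\mathbb E[\Delta MoV]\ge OPT_T-\varepsilon n .$$
Algorithms may be randomized. An algorithm is *efficient* if, for fixed $K$ and $\varepsilon$, its running time is polynomial in the instance size and $T$. It is *blind* if it receives no information on the voters' positions, views or votes, apart from $K$.

Let $\alpha\in(0,\frac12]$ be the unique solution in $(0,1)$ of
$$\prod_{k=1}^{K-1}\Big(1-\frac\alpha k\Big)=\frac12, \tag{1}$$
and let $\gamma=\gamma_K=1/\alpha$. Taking logarithms gives $\ln2=\alpha\sum_{k<K}1/k+O(\alpha^2)$, so $\gamma=\log_2K+O(1)$.

We use three known results.

* **Influence maximization** [12]. For nonnegative voter weights and any distribution of live graphs, the expected weight reached from $S$ is monotone and submodular. The greedy algorithm therefore attains a $1-1/e$ fraction of its maximum over $|S|\le B$.
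* **Coverage** [9], building on [7]. For all constants $L\ge1$ and $\zeta>0$, given a set system and an integer $B\ge2$, it is NP-hard to distinguish the following cases. Either $B$ sets cover all elements, or, for all $x\le LB$, any $x$ sets cover at most a fraction $1-(1-1/B)^x+\zeta$ of them.
* **Label Cover** [1,13], in the regular form of [7]. An instance is a biregular bipartite multigraph with sides $X,W$ and a map $\pi_e:\Sigma\to\Sigma'$ on every edge. An edge $e=(u,w)$ is satisfied if $\pi_e$ maps the label of $u$ to that of $w$. For every $\eta>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

## 3 Approximation Algorithm

The algorithm first computes a list of seed sets. It then plays random members of the list for a random number of rounds. To analyze it, we begin by reducing the comparison of two margins to a sum over voters. Define
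$$g(N)=2\cdot\mathbf 1[N\ge K]-\mathbf 1[N\ge1].$$
Thus $g$ equals $0$ with no exposure, $-1$ with between $1$ and $K-1$ exposures, and $1$ with at least $K$.

**Proposition 1.** *Consider two runs from the same initial electorate. The first ends with margin $MoV^\circ$, and $H$ is the set of voters in $U_0$ that it exposes. The second exposes each voter $v$ exactly $N_v$ times and ends with margin $MoV$. Then*
$$MoV-MoV^\circ\ \ge\sum_{v\in U_0\setminus H}g(N_v)-2\,\big|\{v\in H:N_v<K\}\big| .$$
*With two candidates, $g(N_v)$ can be replaced by $2\cdot\mathbf 1[N_v\ge K]$.*

*Proof.* Fix an opponent $c$. Give a voter value $1$ if she votes for $c^*$, value $-1$ if she votes for $c$, and value $0$ otherwise. The lead of $c^*$ over $c$ is the sum of these values.

Voters outside $U_0$ have value $1$ in both runs. A voter in $H$ is worth at most $2$ less in the second run than in the first, and no less if $N_v\ge K$. A voter in $U_0\setminus H$ keeps her initial value in the first run, and this value is at most $0$. In the second run it is unchanged if $N_v=0$, falls by at most $1$ if $0<N_v<K$, and rises by at least $1$ if $N_v\ge K$. With two candidates her initial value is $-1$, so it cannot fall, and it rises by $2$ if $N_v\ge K$.

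The bound therefore holds for the lead over every opponent, and hence for the smallest lead. ∎

The next proposition provides the list. It says that whatever the list misses of the reach of a $T$-round campaign is, up to a small error, compensated $A$ times elsewhere.

**Proposition 2.** *Let $U\subseteq V$, let $A\ge1$ be an integer, let $\theta\in(0,1)$, and put $\ell=3T(A+\lceil\ln(1/\theta)\rceil)$. From the network and $U$, in time polynomial in the network size, $\ell$ and $1/\theta$, one can compute seed sets $S_1,\dots,S_\ell$ of size at most $B$ that have the following property with probability at least $1-\theta$.*

*Put $\lambda_v=\sum_{t=1}^{\ell}p_v(S_t)$ and $y_v=e^{-\lambda_v}$. For any $T$-round campaign, let $h_v$ be the probability that it exposes $v$, and put*
$$u=\sum_{v\in U}h_vy_v,\qquad o=\sum_{v\in U}(1-h_v)(1-y_v).$$
*Then $u\le\theta n+o/A$.*

*Proof.* Sample live graphs, and let $\hat p_v(S)$ be the empirical exposure probabilities. By Hoeffding's inequality and a union bound over all $v$ and $S$, polynomially many samples ensure, with probability at least $1-\theta$, that
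$$|\hat p_v(S)-p_v(S)|\le\frac{\theta}{20T(\ell+1)}\quad\text{for all }v,S.$$
Assume that this holds. Put $y_v^t=\exp(-\sum_{i\le t}p_v(S_i))$, and define $\hat y^t_v$ in the same way from $\hat p$. Choose $S_t$ by greedily maximizing $\sum_{v\in U}\hat y_v^{t-1}\hat p_v(S)$. Each summand is within $\theta/(20T)$ of its true value, so
$$\sum_{v\in U}y_v^{t-1}p_v(S_t)\ge\Big(1-\frac1e\Big)\max_{|S|\le B}\sum_{v\in U}y^{t-1}_vp_v(S)-\frac{\theta n}{10T}. \tag{2}$$

Fix a $T$-round campaign, and define $u_t$ and $o_t$ as $u$ and $o$, with $y^t$ in place of $y$. Conditionally on any history, the expected $y^{t-1}$-weight exposed by the campaign in one round is at most the maximum in (2). Summing over its rounds shows that this maximum is at least $u_{t-1}/T$.

We may assume $u_\ell>\theta n$, and hence $u_t>\theta n$ for all $t$. Let
$$\Phi_t=u_t-o_t=\sum_{v\in U}(h_v+y^t_v-1).$$
Since $1-e^{-p}\ge(1-1/e)p$ on $[0,1]$, inequality (2) gives
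$$\Phi_{t-1}-\Phi_t\ge\Big(1-\frac1e\Big)\Big(1-\frac1e-\frac1{10}\Big)\frac{u_{t-1}}T\ge\frac{u_{t-1}}{3T}.$$
As $u_{t-1}\ge\Phi_{t-1}$, we get $\Phi_t\le(1-\frac1{3T})\Phi_{t-1}$. Since $\Phi_0\le n$, after $3T\lceil\ln(1/\theta)\rceil$ steps $\Phi$ is at most $\theta n$. Each of the remaining $3TA$ steps lowers it by at least $u_\ell/(3T)$. Therefore $u_\ell-o_\ell\le\theta n-Au_\ell$. Together with $u_\ell>\theta n$, this yields $Au_\ell\le o_\ell$. ∎

We now choose the duration. For $a\in(0,1)$, let $Z_a$ be a random variable with $\Pr[Z_a>z]=z^{-a}$ for $z\ge1$.

**Proposition 3.** *Let $\mu\ge0$ and, given $Z_a$, let $N$ be Poisson with mean $\mu Z_a$. Then*
$$\Pr[N\ge K]\ge\Pr[N\ge1]\prod_{k=1}^{K-1}\Big(1-\frac ak\Big).$$
*If $a=\alpha$, then moreover $\mathbb E[g(N)]\ge\alpha(1-e^{-\mu})$.*

*Proof.* Let $P_k(x)$ be the probability that a Poisson variable of mean $x$ is at least $k$, and let $q_k=\Pr[N\ge k]$. For $k\ge1$ we have $xP_k'(x)=k(P_k(x)-P_{k+1}(x))$. Integration by parts gives
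$$q_k=\int_1^\infty P_k(\mu z)\,az^{-1-a}\,dz=P_k(\mu)+\frac ka(q_k-q_{k+1}),$$
that is,
$$q_{k+1}=\Big(1-\frac ak\Big)q_k+\frac akP_k(\mu). \tag{3}$$
Dropping the last term for every $k$ proves the first claim. For $a=\alpha$, drop it only for $k\ge2$. By (1),
$$2q_K\ge\frac{q_2}{1-\alpha}=q_1+\frac{\alpha}{1-\alpha}(1-e^{-\mu}).$$
The second claim follows because $\mathbb E[g(N)]=2q_K-q_1$. ∎

The algorithm takes parameters $U$ and $A$, sets $\theta=\varepsilon/(8K)$, and proceeds as follows.

1. Compute $S_1,\dots,S_\ell$ by Proposition 2.
2. Draw $Z=Z_\alpha$, and then draw $\tau$ from the Poisson distribution of mean $K\ell Z$.
3. Run $\min\{\tau,\tau_{\max}\}$ rounds, where $\tau_{\max}=\lceil2K\ell(16/\varepsilon)^\gamma\rceil$. In each round, seed an independent, uniformly random member of the list.

**Theorem 1.** *Let $K\ge2$ and $\varepsilon\in(0,\frac12)$. For plurality elections of resistance $K$ with arbitrary views, there are efficient non-adaptive algorithms with the following slowdowns at accuracy $\varepsilon$:*

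*(a) $O_K(\varepsilon^{-\gamma}\log\frac1\varepsilon)$, using only the network and $U_0$;*

*(b) $O_K(\varepsilon^{-\gamma-1})$, using only the network;*

*(c) $O_K(\varepsilon^{-(1-1/K)})$ for two candidates, using only the network and $U_0$.*

*Proof.* Run an optimal $T$-round campaign independently of the algorithm, and let $MoV^\circ$ be its final margin. For now, fix a list with the property in Proposition 2 and ignore the cap $\tau_{\max}$.

Given $Z$, the number $N_v$ of exposures of $v$ is Poisson with mean $K\lambda_vZ$. Since $Z\ge1$, it stochastically dominates a sum of $K$ independent Poisson variables of mean $\lambda_v$. Hence
$$\Pr[N_v\ge K]\ge(1-y_v)^K\ge1-Ky_v. \tag{4}$$
Proposition 3 gives $\mathbb E[g(N_v)]\ge\alpha(1-y_v)$. By Proposition 1 and the independence of the two runs,
$$\mathbb E[MoV-MoV^\circ]\ge\alpha\sum_{v\in U_0}(1-h_v)(1-y_v)-2K\sum_{v\in U_0}h_vy_v. \tag{5}$$

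For (a), take $U=U_0$ and $A=\lceil2K\gamma\rceil$. The right side of (5) is $\alpha o-2Ku\ge-2K\theta n=-\varepsilon n/4$. Here $\ell=O_K(T\log\frac1\varepsilon)$.

For (b), take $U=V$ and $A=\lceil1/\theta\rceil$. Since $o\le n$, we have $u\le2\theta n$. The right side of (5) is at least $-2Ku\ge-\varepsilon n/2$. Here $\ell=O_K(T/\varepsilon)$.

In both cases the list fails with probability at most $\theta\le\varepsilon/16$. Put $z_0=(16/\varepsilon)^\gamma$. By Chebyshev's inequality,
$$\Pr[\tau>\tau_{\max}]\le\Pr[Z>z_0]+\frac1{K\ell z_0}\le\frac\varepsilon8.$$
Any two margins differ by at most $2n$, so these two events cost at most $3\varepsilon n/8$ in expectation. The total loss is at most $7\varepsilon n/8$, which leaves room for finite-precision arithmetic.

For (c), replace $Z$ by the constant $1$ and put $\tau_{\max}=3K\ell$. Let $\zeta=\theta^{1/K}$, $U=U_0$ and $A=\lceil\zeta^{1-K}\rceil$. Convexity gives $x^K\ge K\zeta^{K-1}x-K\theta$ for $x\ge0$. By (4) and the two-candidate form of Proposition 1,
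$$\mathbb E[MoV-MoV^\circ]\ge2K\zeta^{K-1}o-2K\theta n-2Ku\ge-4K\theta n=-\frac{\varepsilon n}2 .$$
Markov's inequality applied to $2^\tau$ gives $\Pr[\tau>3K\ell]\le(e/8)^{K\ell}\le\theta$. The cap and a failure of the list thus cost at most $4\theta n\le\varepsilon n/4$. Finally, $\ell=O_K(T\varepsilon^{-(1-1/K)})$. ∎

With exact views, $U_0$ is determined by the positions, so (a) applies to the manipulator of [2]. With unknown noisy views, (b) applies to every realization of the noise.

**Winning the Election.** A good expected margin does not by itself imply a likely victory, because the exposures within a cascade are correlated. One bit of polling information per round is enough to overcome this.

**Theorem 2.** *Fix $K\ge2$ and $\varepsilon,\beta\in(0,1)$. There is an efficient algorithm for plurality elections of resistance $K$ that uses only the network and, initially and after each round, the information whether $MoV>0$. It runs at most $(2/\varepsilon)^{O(\log K/\beta)}\,T$ rounds. If some $T$-round campaign ends with $MoV\ge\varepsilon n$ with probability $\pi$, then the algorithm ends with $MoV>0$ with probability at least $\pi-\beta$.*

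*Proof.* Put
$$\theta=\frac{\beta\varepsilon}{64K},\qquad b=\frac\beta{12},\qquad a=\frac b{1+\ln K},\qquad z_1=(2/\varepsilon)^{1/a}.$$
Compute the list with $U=V$ and $A=\lceil1/\theta\rceil$. Play uniformly random members of it until $MoV>0$, for at most $4K\ell z_1/\beta$ rounds. This respects the stated bound. The list fails with probability at most $\beta/8$. Fix a list that does not fail, so that $u\le2\theta n$.

For the analysis, let the rounds continue forever, at the arrival times of a Poisson process of rate $1$. Let $N_v(z)$ count the exposures of $v$ by time $K\ell z$. It is Poisson with mean $K\lambda_vz$. Run the given campaign independently, and define $H$ and $MoV^\circ$ as in Proposition 1. By (4), the expected number of $v\in H$ with $N_v(1)<K$ is at most $Ku\le\beta\varepsilon n/32$. This number is therefore at most $\varepsilon n/4$, except with probability $\beta/8$.

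Now condition on the run of the given campaign. Among the voters of $U_0\setminus H$, let $R(z)$ count those with $N_v(z)\ge1$, and let $I(z)$ count those with $1\le N_v(z)<K$. Put $\varphi(z)=\mathbb E[I(z)]-b\,\mathbb E[R(z)]$. Since $\prod_{k<K}(1-a/k)\ge1-b$, Proposition 3 gives $\mathbb E[\varphi(Z_a)]\le0$. Moreover $\varphi\ge-bn$ and $\Pr[Z_a>z_1]=\varepsilon/2$. Hence some $z\in[1,z_1]$ has $\varphi(z)\le b\varepsilon n$. Fix this $z$ and omit it from the notation.

Let $t_v=\Pr[N_v\ge1]$, and define
$$Y=2I+\sum_{v\in U_0\setminus H}t_v\mathbf 1[N_v=0].$$
A Poisson variable satisfies $t_v(1-t_v)\le\Pr[N_v=1]$. Since $K\ge2$, it follows that
$$\mathbb E[Y]\le3\,\mathbb E[I]\le3b(\mathbb E[R]+\varepsilon n).$$
Also $R\ge\sum_{v\in U_0\setminus H}t_v\mathbf 1[N_v\ge1]$, which implies $Y\ge2I-R+\mathbb E[R]$. Markov's inequality gives
$$\Pr\Big[2I-R\ge\frac{\varepsilon n}2\Big]\le\frac{3b(\mathbb E[R]+\varepsilon n)}{\mathbb E[R]+\varepsilon n/2}\le6b=\frac\beta2.$$

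Finally, the number of rounds by time $K\ell z_1$ exceeds the cap with probability at most $\beta/4$. The four exceptional events have total probability at most $\beta$. Outside them, $\sum_{v\in U_0\setminus H}g(N_v)=R-2I>-\varepsilon n/2$, and Proposition 1 gives $MoV>MoV^\circ-\varepsilon n$ at time $K\ell z$. If $MoV^\circ\ge\varepsilon n$, the algorithm has therefore stopped with a victory by that time. ∎

## 4 Lower Bounds

We now show that all three parts of Theorem 1 are optimal. The lower bounds also apply to adaptive algorithms.

**The Trap.** We construct a population that does little harm in one round, and then penalizes the manipulator for a long time. Put $\psi_N(r)=\mathbb E[g(\mathrm{Bin}(N,r))]$. The following statement is the counterpart of Proposition 3.

**Proposition 4.** *Let $\kappa,\rho\in(0,1)$ and $r_0=\rho\kappa^\gamma$. There is a measure $\nu$ on $[r_0,\rho]$, of mass less than $3$, such that $D(N)=\int\psi_N\,d\nu$ satisfies $D(1)\ge-3\kappa\rho$ and*
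$$D(N)\le-\kappa\alpha(1-e^{-\rho N})\qquad\text{for all integers }0\le N\le\frac1{3r_0}.$$

*Proof.* Start from the infinite measure $\nu_0$ with density $\kappa\alpha\rho^\alpha r^{-1-\alpha}$ on $(0,\rho]$. Fix $N$. For $k\ge1$, put $F_k(r)=\Pr[\mathrm{Bin}(N,r)\ge k]$ and $Q_k=\int F_k\,d\nu_0$. These integrals are finite because $F_k(r)\le Nr$. We have $rF_k'(r)=k(F_k(r)-F_{k+1}(r))$, so integration by parts gives
$$Q_k=-\kappa F_k(\rho)+\frac k\alpha(Q_k-Q_{k+1}),\qquad\text{that is,}\qquad Q_{k+1}=\Big(1-\frac\alpha k\Big)Q_k-\frac{\kappa\alpha}kF_k(\rho).$$
This is (3) with the sign of the last term reversed. By (1), $2Q_K\le Q_2/(1-\alpha)$, and therefore
$$\int\psi_N\,d\nu_0=2Q_K-Q_1\le-\kappa\alpha F_1(\rho)\le-\kappa\alpha(1-e^{-\rho N}).$$

Obtain $\nu$ by deleting the part of $\nu_0$ below $r_0$ and adding an atom of mass $2$ at $r_0$. Its mass is $(1-\kappa)+2$. Since $\psi_N(r)\ge-Nr$ and $\alpha\le\frac12$, the deleted part contributed at least
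$$-N\int_0^{r_0}r\,d\nu_0=-\frac{\alpha}{1-\alpha}Nr_0\ge-Nr_0.$$
For $Nr_0\le\frac13$, the bounds $2F_K(r_0)\le(Nr_0)^2$ and $F_1(r_0)\ge Nr_0-(Nr_0)^2/2$ give $\psi_N(r_0)\le-Nr_0/2$. The atom thus contributes at most $-Nr_0$, and the replacement does not increase the integral.

Finally, $D(1)=-\int r\,d\nu\ge-\kappa\rho-2r_0\ge-3\kappa\rho$. ∎

We turn this measure into an election. Fix a rational $\delta\le1/(K-1)$ and put $\omega=(K-1)\delta$. Place $c^*,c_1,c_2$ at $-\omega,0,\omega$, with exact views. There are three kinds of voters.

* A *loyal* voter is at $-\omega$ and always votes for $c^*$.
* A *swing* voter is at $(\delta-\omega)/2$. One exposure moves her vote from $c_1$ to $c^*$.
* A *trap* voter is at $(\omega+\delta)/2$ and votes for $c_2$. After $1,\dots,K-1$ exposures she votes for $c_1$, and after $K$ exposures she votes for $c^*$.

The electorate has resistance $K$. A trap voter who is exposed $N$ times changes the lead of $c^*$ over $c_1$ by exactly $g(N)$. In particular, $\Delta MoV$ can be negative, contrary to a remark in [2].

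Let $L\ge60\gamma$ be an integer, let $\kappa=60\gamma\varepsilon<1$ and $\rho=1/L$, and put
$$s_L=\frac1{3r_0}=\frac{L}{3(60\gamma\varepsilon)^\gamma}.$$
A *trap instance* of scale $M$ consists of the following parts.

* There are $M$ *leaves*, each of which is a swing voter or a loyal voter.
* There are some loyal *sources* and one loyal *hub*. Each source has edges of probability $1$ to the hub and to some leaves.
* There are at most $3M$ trap voters. The hub has an edge of probability $r_i$ to the $i$-th of them.
* There are $3M$ isolated swing voters.

We choose the $r_i$ so that
$$\Big|\sum_i\psi_N(r_i)-M\,D(N)\Big|\le\varepsilon M\qquad\text{for all }N\le s_L. \tag{6}$$
Only finitely many continuous functions $\psi_N$ are involved. For large $M$ it thus suffices to approximate $\nu$ by finitely many rational atoms, and to use $\lfloor Mm\rfloor$ voters for an atom of mass $m$.

For a run of a campaign, let $N$ be the number of rounds in which the hub is exposed. Let $fM$ be the number of swing leaves adjacent to a source that was seeded at least once.

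**Proposition 5.** *Suppose that $M$ is at least a sufficiently large constant, depending on $K,\varepsilon,L$, times the sum of $B$ and the number of sources. Then $n\le8M$, and the following hold.*

*(i) One round that seeds a nonempty set of sources and nothing else has $\mathbb E[\Delta MoV]\ge M(2f-4\varepsilon)$.*

*(ii) Every campaign with at most $s_L$ rounds has*
$$\mathbb E[\Delta MoV]\le M\cdot\mathbb E\big[2f-37\varepsilon\,\mathbf 1[N\ge L]\big]+3\varepsilon M.$$

*Proof.* The bound on $n$ is immediate. As long as no isolated voter is seeded, $c_1$ is a strongest opponent. In (i), the expected change is therefore at least $M(2f+D(1)-\varepsilon)$ by (6), and $D(1)\ge-3\kappa\rho\ge-3\varepsilon$.

For (ii), $c_1$ is initially a strongest opponent, so $\Delta MoV$ is at most the change in the lead over $c_1$. For each trap voter $i$, draw in advance independent coins of bias $r_i$, one for each successive exposure of the hub. Let $X_i(j)$ be the number of successes among her first $j$ coins.

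Leaves, trap voters and isolated voters have no outgoing edges. At most $Bs_L$ of them are seeded, and seeding one alters her contribution by at most $2$. Hence
$$\Delta MoV\le2fM+\sum_ig(X_i(N))+2Bs_L .$$
For each fixed $j$, the sum $\sum_ig(X_i(j))$ has mean $\sum_i\psi_j(r_i)$ and variance at most $3M$. Its largest deviation from the mean over $j\le s_L$ thus has expectation at most $(s_L+1)\sqrt{3M}\le\varepsilon M$. This bound covers any adaptive choice of $N$. We also have $2Bs_L\le\varepsilon M$. By (6),
$$\mathbb E[\Delta MoV]\le M\cdot\mathbb E[2f+D(N)]+3\varepsilon M.$$
By Proposition 4, $D(N)\le0$ always, and $D(N)\le-60\varepsilon(1-1/e)\le-37\varepsilon$ if $N\ge L$. ∎

Thus a manipulator who cannot find the right seeds within $L$ rounds does not recover before round $s_L$.

**Theorem 3.** *For every $K\ge2$ there is $c_K>0$ such that the following hold at every sufficiently small accuracy $\varepsilon$.*

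*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has slowdown $c_K\varepsilon^{-\gamma}\log\frac1\varepsilon$.*

*(b) No blind algorithm, efficient or not, has slowdown $c_K\varepsilon^{-\gamma-1}$.*

*Both statements hold for plurality with three candidates, exact views, resistance $K$, $T=1$, and any fixed rational $\delta\le1/(K-1)$.*

*Proof.* (a) Put $L=\lfloor\log_4\frac1{20\varepsilon}\rfloor$, which is at least $60\gamma$ for small $\varepsilon$. Take a Coverage instance with parameters $L$ and $\zeta=\varepsilon$. Build a trap instance of polynomial size with budget $B$. It has one source for each set and equally many swing leaves for each element. A source points to the leaves of its elements. Suppose that an efficient algorithm has slowdown $s_L$.

If $B$ sets cover all elements, Proposition 5(i) gives $OPT_1\ge M(2-4\varepsilon)$. Since $n\le8M$, the algorithm achieves at least $M(2-12\varepsilon)$.

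In the other case, a run with $N<L$ seeds at most $LB$ sources. Since $(1-1/B)^{LB}\ge4^{-L}\ge20\varepsilon$, such a run has $f\le1-19\varepsilon$. By Proposition 5(ii), every campaign with at most $s_L$ rounds achieves at most $M(2-34\varepsilon)$.

The gap is a constant fraction of $n$. Simulating the algorithm $O(\varepsilon^{-2})$ times therefore distinguishes the two cases with bounded error. Finally, $s_L=\Omega_K(\varepsilon^{-\gamma}\log\frac1\varepsilon)$.

(b) Put $L=\lfloor1/(80\varepsilon)\rfloor$ and $B=1$. Use $2L$ sources, each with $M/(2L)$ private leaves. Choose one source uniformly at random. Its leaves are swing voters, and all other leaves are loyal. For every choice, $OPT_1\ge M(1/L-4\varepsilon)$.

The seeds and cascades of a blind algorithm are independent of this choice. Condition on them. If $N<L$, the chosen source has been seeded with probability at most $\frac12$, so the conditional expectation of $2f$ is at most $1/(2L)\le1/L-40\varepsilon$. If $N\ge L$, we use $2f\le1/L$.

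By Proposition 5(ii), an algorithm with at most $s_L$ rounds achieves at most $M(1/L-34\varepsilon)$ on average over the choice. For some choice it therefore loses at least $30\varepsilon M>\varepsilon n$. Here $s_L=\Omega_K(\varepsilon^{-\gamma-1})$. ∎

**Two Candidates.** Without a third candidate there is no trap. The slowdown is nevertheless polynomial in $1/\varepsilon$, because it is hard to concentrate exposures on the same voters. The gadget below is a biased variant of Feige's partition systems [7]. The padding step is in the spirit of Feige and Kilian [8].

**Theorem 4.** *For every $K\ge2$ there is $c_K>0$ such that, for every sufficiently small $\varepsilon$, no efficient algorithm has slowdown $c_K\varepsilon^{-(1-1/K)}$ at accuracy $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with two candidates, exact views, resistance $K$ and $T=K$.*

*Proof.* Fix a rational $q\in[2^{K+3}\varepsilon,2^{K+4}\varepsilon]$, and put
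$$\tau=\Big\lfloor\tfrac14q^{-(1-1/K)}\Big\rfloor,\qquad \Gamma=\Big\lceil\frac{2K\tau^2}\varepsilon\Big\rceil,\qquad\eta=\Big(\frac{\varepsilon}{4K\Gamma}\Big)^2.$$
We reduce from Label Cover with soundness $\eta$.

*Padding.* For a function $f$ on $X$, let $\bar f(w)$ be its average over the edges at $w$. We may assume that, for uniform $w\in W$,
$$\operatorname{Var}(\bar f(w))\le\eta\Gamma^2\qquad\text{for all }f:X\to[0,\Gamma]. \tag{7}$$
To achieve this, let $t=\lceil1/\eta\rceil$, and replace $X$ by $X^t$ and $\Sigma$ by $\Sigma^t$. For every old edge $e=(u,w)$, every index $i\le t$, and every tuple whose $i$-th entry is $u$, join the tuple to $w$. The new constraint applies $\pi_e$ to the $i$-th label.

This preserves biregularity and satisfiability. It also preserves soundness, since fixing $i$ and the other entries leaves a copy of the old instance. Given $f:X^t\to[0,\Gamma]$, let $f_i$ be its conditional expectation given the $i$-th entry. The functions $f_i-\mathbb E f$ are projections of $f-\mathbb E f$ onto mutually orthogonal subspaces, so $\sum_i\operatorname{Var}f_i\le\Gamma^2$. Jensen's inequality gives $\operatorname{Var}\bar f\le\frac1t\sum_i\operatorname{Var}f_i$, which proves (7). From now on, $X$ and $\Sigma$ refer to the padded instance.

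*The election.* Place $c^*$ at $-1$ and her opponent at $1$. Let $\delta=1/K$ and $B=|X|$, and let $d$ be the degree of the vertices in $W$. Create a *label node* $(u,\sigma)$ for every $u\in X$ and $\sigma\in\Sigma$.

Create also polynomially many *cells*, at least $\tau B/\varepsilon$ in number. Each has a type $(w,\xi)\in W\times\{0,1\}^{\Sigma'}$. Choose the multiplicities so that, in a uniformly random cell, $w$ is uniform and the bits $\xi_j$ are independent of $w$ and of each other, with mean $q$.

A cell of type $(w,\xi)$ has one *gate* for every edge $e=(u,w)$, and it has $R$ *residents*. The label node $(u,\sigma)$ has an edge of probability $1$ to the gate of $e$ if $\xi_{\pi_e(\sigma)}=1$. Every gate has an edge of probability $1/d$ to every resident of its cell.

Label nodes and gates are at $-1$. Residents are at $(K-\frac12)\delta$, so they need exactly $K$ exposures. Let $n'$ be the number of residents. We take $R$ to be a sufficiently large polynomial, so that in particular $n\le2n'$.

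*Satisfiable instances.* Seed a satisfying labeling for $K$ rounds. In a fraction $q$ of the cells, all $d$ gates are exposed in every round. Each resident of such a cell is exposed with probability at least $\frac12$ per round. Thus $OPT_K\ge2n'q2^{-K}$, and an algorithm of accuracy $\varepsilon$ achieves at least
$$2n'(q2^{-K}-\varepsilon). \tag{8}$$

*Instances of value at most $\eta$.* First fix a non-adaptive plan of $\tau$ rounds that seeds only label nodes. The *list* of $u\in X$ contains the labels seeded at $u$, with multiplicity. Lists have average length at most $\tau$. Call $u$ *heavy* if its list is longer than $\Gamma$. Let $b(w)$ be the fraction of edges at $w$ with a heavy endpoint, so that $\mathbb E[b(w)]\le\tau/\Gamma$. Define
$$z_j(w)=\frac1d\sum_{\substack{e=(u,w)\\u\text{ not heavy}}}\big|\{\text{entries }\sigma\text{ of the list of }u:\pi_e(\sigma)=j\}\big|,\qquad z(w)=\sum_{j\in\Sigma'}z_j(w).$$
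Then $z\le\Gamma$ and $\mathbb E[z]\le\tau$. By (7), $\operatorname{Var}z\le\eta\Gamma^2$.

Label every $u$ that has a nonempty list with a random entry of it, and label every $w$ with an index maximizing $z_j(w)$. In expectation this satisfies at least a fraction $\mathbb E[\max_jz_j]/\Gamma$ of the edges. Hence $\mathbb E[\max_jz_j]\le\eta\Gamma$, and so $\mathbb E[\sum_jz_j^2]\le\eta\Gamma^2$.

A resident of a cell of type $(w,\xi)$ has expected number of exposures at most
$$\Lambda=\tau b(w)+\sum_j\xi_jz_j(w).$$
Given $w$, the last sum has mean $qz(w)$ and variance at most $\sum_jz_j(w)^2$. For a random cell, the Cauchy–Schwarz inequality therefore gives
$$\mathbb E[(\Lambda-q\tau)_+]\le\frac{\tau^2}\Gamma+2\sqrt\eta\,\Gamma\le\frac\varepsilon K.$$
The rounds are independent, so the resident receives $K$ exposures with probability at most $\min\{1,\Lambda^K\}$. This function of $\Lambda$ is nondecreasing and $K$-Lipschitz. The expected fraction of converted residents is thus at most $(q\tau)^K+\varepsilon\le q4^{-K}+\varepsilon$.

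Now consider an arbitrary $\tau$-round campaign, and draw all live edges in advance. Under a fixed plan, residents convert independently, and there are at most $2^{\tau|X||\Sigma|}$ plans. By Hoeffding's inequality and a union bound, for large polynomial $R$ the largest excess of the converted fraction over its mean, taken over all plans, has expectation at most $\varepsilon$. Seeds other than label nodes affect at most $\tau B$ cells, which contain at most a fraction $\varepsilon$ of the residents. Every $\tau$-round campaign therefore achieves at most
$$2n'(q4^{-K}+3\varepsilon). \tag{9}$$

Since $q(2^{-K}-4^{-K})\ge6\varepsilon$, the quantity (8) exceeds (9) by at least $4\varepsilon n'$. Simulating an efficient algorithm with slowdown $\tau/K=\Omega_K(\varepsilon^{-(1-1/K)})$ would distinguish the two cases with bounded error. ∎

**Other Scoring Rules.** Proposition 1 uses the fact that a fully persuaded plurality voter is as valuable as possible against every opponent. This fails when lower ranks matter, since moving to the target's position can promote her nearest rival. For a scoring rule, we measure $MoV$ in points.

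**Theorem 5.** *Fix a scoring rule with integer scores $\sigma_1\ge\dots\ge\sigma_m$ such that $\sigma_1>\sigma_2>\sigma_m$, for example Borda with $m\ge3$ candidates. There is $\varepsilon>0$ such that, for every $\eta\in(0,1)$, no efficient algorithm has slowdown $n^{1-\eta}$ at accuracy $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with exact views, $\delta=\frac12$ and $T=1$.*

*Proof.* For some constant $c>0$, it is NP-hard to distinguish graphs $(X,F)$ with a cut of size at least $k$ from those whose cuts all have size at most $(1-c)k$ [10]. We may assume that $k\ge|F|/2$ and that no vertex is isolated.

Place $c^*$ at $0$, an opponent $c_1$ at $0.5$, and all other candidates in $[-0.7,-0.6]$. Put $d_1=\sigma_1-\sigma_2$ and $d_2=\sigma_2-\sigma_m$. A *helpful* voter is at $0.5$, and a *harmful* voter is at $-0.2$. One exposure moves either of them to $0$. The lead of $c^*$ over $c_1$ then changes by $2d_1$ or by $-d_2$, respectively.

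Let $M=|X|^{\lceil2/\eta\rceil}$ and $B=|X|$. Create a source at position $0$ for each vertex. For each edge in $F$, create $Md_2$ helpful voters who are reached with probability $1$ from both endpoints. For each vertex $u$, create $Md_1\deg(u)$ harmful voters who are reached with probability $1$ from $u$. Add $O(M|F|)$ isolated helpful voters, enough to make $c_1$ the strongest opponent as long as none of them is seeded. Then $n=\Theta(M|F|)$.

Seeding a set $S$ of sources, in any number of rounds, changes the lead over $c_1$ by
$$Md_1d_2\Big(2\,|\{e\in F:e\cap S\ne\emptyset\}|-\sum_{u\in S}\deg(u)\Big)=Md_1d_2\cdot\operatorname{cut}(S).$$
In $n^{1-\eta}$ rounds, all other seeds contribute $O(Bn^{1-\eta})=o(n)$. In the first case, $OPT_1\ge Md_1d_2k$. In the second, every campaign with at most $n^{1-\eta}$ rounds has $\Delta MoV\le(1-c)Md_1d_2k+o(n)$. The gap is $\Omega(n)$, with a constant depending only on the rule. For small enough $\varepsilon$, simulating the algorithm distinguishes the two cases. ∎

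## 5 Conclusion

In the multi-round model of [2], an efficient manipulator can match the best adaptive plurality campaign, up to $\varepsilon n$ votes in expectation, by campaigning longer. The required factor depends only on the accuracy and on the resistance of the voters, and we have determined its order for every fixed resistance $K\ge2$.

The bounds also measure the worst-case value of some countermeasures. Hiding all opinions raises the slowdown by a factor of order $1/(\varepsilon\log\frac1\varepsilon)$. A third candidate raises its exponent from $1-1/K$ to $\gamma_K\ge2$. Under Borda, no constant slowdown suffices at small constant accuracy. The computational parts of these comparisons assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We do not know the optimal number of rounds for the probability of victory in Theorem 2. It would also be interesting to treat voters who drift back between exposures, since our analysis relies on persuasion being permanent.
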